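# Frugal resolvent splittings applied to conditional expectations can converge in norm and diverge almost everywhere

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bauschke, Singh, and Wang proved that the splitting algorithms of Ryu, Malitsky–Tam, and Campoy, applied to closed linear subspaces, converge in norm to the projection onto the intersection. Cyclic projections have the same property, and they also converge almost everywhere when the projectors are conditional expectations.

We show that splitting admits no such improvement. A single pair of conditional expectations and a single *bounded* starting function make *every* unconditionally convergent frugal resolvent splitting with fixed coefficients, of any lifting, diverge almost everywhere. The example can be chosen so that the oscillations exceed any prescribed rate $o(k^{1/4})$. For the three algorithms above, with relaxation parameter in $]0,1[$, this is sharp: their pointwise error is $o(k^{1/4})$ almost everywhere for arbitrary closed subspaces of $L^2$. For these algorithms, a norm error $O(e_k)$ of the governing sequence, with $e_k\downarrow0$ and $\inf e_{4k}/e_k>0$, guarantees almost everywhere convergence if and only if $\sum e_k^2/\sqrt k<\infty$.

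**2020 Mathematics Subject Classification:** Primary 47H05, 65K05; Secondary 41A50, 47A35, 47H09, 60F15.

**Keywords:** almost everywhere convergence, Campoy splitting, conditional expectation, frugal resolvent splitting, Malitsky–Tam splitting, maximal inequality, Ryu splitting.

## 1 Introduction

In what follows,
$$X\text{ is a real Hilbert space},$$
and $U_1,\dots,U_n$ are closed linear subspaces of $X$ with intersection $Z$. Since $Z$ is the set of zeros of the sum of the normal cone operators $N_{U_l}$, a point of $Z$ can be sought with the splitting algorithms of Ryu [17], Malitsky and Tam [15], or Campoy [10]. Bauschke, Singh, and Wang [5] showed that the shadow sequences of all three converge strongly to $P_Zf$, where $f$ is the starting point. Strong convergence has since been established for graph splitting methods [1] and, for linear relations, in a broader framework [11]. Linear rates are studied in [2].

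These results put splitting on a par with cyclic projections (POCS). They do not extend to general convex sets: Bùi, Luo, and Wang [8] showed that the Douglas–Rachford algorithm may converge only weakly for a subspace and a cone. We keep the subspaces and ask whether the *mode* of convergence can be improved.

For POCS it can. Suppose that $X=L^2(\Omega)$ for a probability space $\Omega$ and that each $P_{U_l}$ is a conditional expectation. Then $(P_{U_n}\cdots P_{U_1})^kf\to P_Zf$ almost everywhere (a.e.) for every $f\in X$. This is due to Burkholder and Chow [9] for $n=2$ and to Delyon and Delyon [12] for all $n$.

*Our goal is to determine exactly how badly this pointwise theorem fails for splitting algorithms.* We prove three results.

1. Given positive numbers $g_k=o(k^{1/4})$, there are two conditional expectations and a function $f$ with $|f|\le1$ that have the following property. For every frugal resolvent splitting in the sense of Definition 3.1, a shadow sequence $(x_k)$ tends to $0$ in $L^2$, is unbounded in every $L^p$ with $p>2$, and satisfies $\limsup|x_k|/g_k=\infty$ a.e. (Theorem 5.2).
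2. For the algorithms of Ryu, Malitsky–Tam, and Campoy with $0<\lambda<1$, and arbitrary closed subspaces of $L^2$, the pointwise error of the shadows is $o(k^{1/4})$ a.e. (Theorem 5.3).
3. For the same three algorithms, the shadows converge a.e. if the governing sequence has norm error $O(e_k)$ with $\sum e_k^2/\sqrt k<\infty$. Among rates $e_k\downarrow0$ with $\inf e_{4k}/e_k>0$, no other rate suffices (Theorem 5.5).

The closest earlier work that we know comes from ergodic theory. The binomial means of an ergodic transformation can diverge a.e.; see Rosenblatt [16] and Bellow, Jones, and Rosenblatt [6]. If the transformation is a product of two measure-preserving involutions, these means are Douglas–Rachford iterates for two conditional expectations. So a qualitative failure for the Douglas–Rachford governing sequence is implicit there, as is the idea of a narrow pulse sweeping through the space. Those operators are positive, however, and keep a bounded function within its bounds. Our contributions are the blow-up from bounded data, its validity for the whole class of splittings, and the two sharp thresholds.

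Section 2 contains a maximal inequality and a probabilistic lemma. Section 3 describes the algorithms. In Section 4 we show that on two nearly parallel lines every frugal resolvent splitting oscillates, so the rippling reported in the experiments of [5] cannot be designed away within this class. The main results are proved in Section 5, and Section 6 lists two open questions.

Our notation for monotone operators follows [4]. We write $\mathbf 1$ for the vector of ones and $\mathrm i$ for the imaginary unit.

## 2 Auxiliary results

### 2.1 Averaged linear iterations

In this subsection, $T$ is a linear $\lambda$-averaged operator on a real Hilbert space $\mathcal H$, where $0<\lambda<1$.

**Fact 2.1.** For every $z\in\mathcal H$,
$$\|Tz\|^2+\tfrac{1-\lambda}{\lambda}\|z-Tz\|^2\le\|z\|^2.$$

*Proof.* See [4, Proposition 4.35]. ∎

The next proof combines dyadic chaining, in the style of Rademacher and Menshov, with a square function for ergodic averages (compare [13]).

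**Lemma 2.2.** Let $\Omega$ be a measure space and let $M\colon\mathcal H\to L^2(\Omega)$ be linear and continuous. For $z\in\mathcal H$, set $z_k:=T^kz$ and
$$G_m:=\max_{4^m\le k<4^{m+1}}|Mz_k|\qquad(m\ge0).$$
There is a constant $C$, depending only on $\lambda$ and $\|M\|$, such that
$$\sum_{m\ge0}2^{-m}\|G_m\|^2\le C\|z\|^2\qquad\text{and}\qquad\|G_m\|^2\le C\,2^m\|z_{4^m}\|^2.\tag{1}$$

*Proof.* Set $\bar z_j:=2^{-j}\sum_{k<2^j}z_k$ and $y_j:=\bar z_j-\bar z_{j+1}$. Then
$$\bar z_{j+1}=\tfrac12(\bar z_j+T^{2^j}\bar z_j),\qquad y_j=\tfrac12(\bar z_j-T^{2^j}\bar z_j).$$
The parallelogram law gives $\|\bar z_{j+1}\|^2+\|y_j\|^2\le\|\bar z_j\|^2$. Hence
$$\sum_j\|y_j\|^2\le\|z\|^2.\tag{2}$$
Let $I_m:=\{4^m,\dots,4^{m+1}-1\}$ and $d_m^2:=\sum_{k\in I_m}\|z_{k+1}-z_k\|^2$. By Fact 2.1,
$$\sum_{m'\ge m}d_{m'}^2\le\tfrac{\lambda}{1-\lambda}\|z_{4^m}\|^2.\tag{3}$$

Consider a dyadic interval of length $2^{j+1}$ that begins at $s$. The means of $(z_k)$ over its two halves differ from the mean over the whole interval by $\pm T^sy_j$. The set $I_m$ consists of three dyadic intervals of length $4^m$. So each $z_k$ with $k\in I_m$ equals the mean over one of these three intervals plus one term $\pm T^sy_j$ for each $j<2m$. Bounding the maximum at each level by the root of a sum of squares, we get
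$$\|G_m\|\le\|M\|\Big(\sqrt3\,\|z_{4^m}\|+\sum_{j<2m}D_j\Big),\qquad D_j^2:=\sum_{s\in I_m,\ 2^{j+1}\mid s}\|T^sy_j\|^2.$$

We estimate $D_j$ in two ways. The vector $2T^sy_j$ is the mean of $z_k-z_{k+2^j}$ over $s\le k<s+2^j$. The Cauchy–Schwarz inequality therefore gives $D_j\le\frac12\,2^{j/2}d_m$. Also, the sum defining $D_j^2$ has at most $2\cdot4^m2^{-j}$ terms, and $\|T^sy_j\|\le\min\{\|y_j\|,\|z_{4^m}\|\}$ for $s\in I_m$. We use the first estimate for $j<m$ and the second for $j\ge m$:
$$2^{-m/2}\|G_m\|\le2\|M\|\Big(2^{-m/2}\|z_{4^m}\|+d_m+\sum_{j\ge m}2^{(m-j)/2}\min\{\|y_j\|,\|z_{4^m}\|\}\Big).$$
The second inequality in (1) now follows from (3). The first follows from (2), (3), and Young's convolution inequality. ∎

### 2.2 Sums of independent symmetric sequences

We use the classical device of random signs (see, e.g., [18]) to prevent cancellation between building blocks.

**Lemma 2.3.** Let $Y^{(m)}=(Y^{(m)}_k)_{k\ge1}$, $m\ge1$, be independent random sequences. Suppose that each has the same law as its negative and tends to $0$ almost surely, and that $\sum_m\|Y_k^{(m)}\|_\infty<\infty$ for every $k$. Let $\varepsilon>0$ satisfy
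$$\sum_m\mathbb P\big(|Y_k^{(m)}|\ge\varepsilon\text{ for some }k\ge m\big)=\infty.$$
Then $Y_k:=\sum_mY^{(m)}_k$ satisfies $\limsup Y_k\ge\varepsilon$ and $\liminf Y_k\le-\varepsilon$ almost surely.

*Proof.* Let $(s_m)$ be independent uniform signs, independent of all the $Y^{(m)}$. The sequence $Y_k':=\sum_ms_mY_k^{(m)}$ has the same law as $(Y_k)$.

By the second Borel–Cantelli lemma, almost surely there are infinitely many $m$ with $|Y^{(m)}_{k_m}|\ge\varepsilon$ for some $k_m\ge m$. Fix such a realization in which every $Y^{(m)}$ tends to $0$, and let only the signs be random.

For each of these $m$, we have $s_mY^{(m)}_{k_m}\ge\varepsilon$ with probability $1/2$. Independently, the sum of the other terms is nonnegative with probability at least $1/2$. Thus $\mathbb P(Y'_{k_m}\ge\varepsilon)\ge1/4$, and so $\mathbb P(\limsup Y'_k\ge\varepsilon)\ge1/4$.

Changing finitely many signs does not change the limit superior. By Kolmogorov's zero–one law, the last probability is $1$. Fubini's theorem and symmetry finish the proof. ∎

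## 3 Frugal resolvent splittings

### 3.1 The general class

Let $n\ge2$. Fix an integer $d\ge1$ (the lifting), step sizes $\gamma_1,\dots,\gamma_n>0$, and real matrices $B,L,T_z,T_x$, where $L$ is strictly lower triangular. Given maximally monotone operators $A_1,\dots,A_n$ on $X$ and $\mathbf z_0\in X^d$, iterate
$$x_{k,l}=J_{\gamma_lA_l}\big((B\mathbf z_k+L\mathbf x_k)_l\big)\quad(1\le l\le n),\qquad\mathbf z_{k+1}=T_z\mathbf z_k+T_x\mathbf x_k.\tag{4}$$
We call $(\mathbf z_k)$ the *governing sequence* and $(x_{k,l})_k$ the *$l$th shadow sequence*. We also fix $\beta\in\mathbb R^d$. To *start at $f\in X$* means to take $\mathbf z_0=(\beta_1f,\dots,\beta_df)$.

**Definition 3.1.** These data form a *frugal resolvent splitting* if the following hold for $X=\mathbb R$ and $X=\mathbb R^2$.

- **(S1)** Whenever $A_1+\dots+A_n$ has a zero, and for every $\mathbf z_0$, the governing sequence converges and all shadow sequences converge to one and the same zero.
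- **(S2)** If $A_1=\dots=A_n=0$ and the iteration starts at $f$, then the shadows converge to $f$.

Every unconditionally convergent frugal resolvent splitting in the sense of [15, 17] has the form (4) and satisfies (S1); see [15, Section 3 and Proposition 3.2]. Examples are the Douglas–Rachford algorithm, its product space version, and the graph methods of [7] with constant relaxation. Condition (S2) only normalizes the start. The proof of Lemma 4.2 shows that a suitable $\beta$ always exists under (S1).

We write $a_{k,l}\in A_lx_{k,l}$ for the element produced by the $l$th resolvent. With $\Gamma:=\operatorname{diag}(\gamma_1,\dots,\gamma_n)$, this means
$$\mathbf x_k+\Gamma\mathbf a_k=B\mathbf z_k+L\mathbf x_k.\tag{5}$$

### 3.2 Ryu, Malitsky–Tam, and Campoy splitting

Let $0<\lambda<1$. Each of *the three algorithms* iterates $\mathbf z_{k+1}=T\mathbf z_k$ on $X^{n-1}$.

*Ryu* ($n=3$, $\beta=(1,0)$):
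$$x_1=J_{A_1}z_1,\quad x_2=J_{A_2}(x_1+z_2),\quad x_3=J_{A_3}(x_1-z_1+x_2-z_2),$$
$$T\mathbf z=\mathbf z+\lambda(x_3-x_1,\,x_3-x_2).$$

*Malitsky–Tam* ($n\ge3$, $\beta=\mathbf 1$):
$$x_1=J_{A_1}z_1,\quad x_l=J_{A_l}(x_{l-1}+z_l-z_{l-1})\ \ (1<l<n),\quad x_n=J_{A_n}(x_1+x_{n-1}-z_{n-1}),$$
$$T\mathbf z=\mathbf z+\lambda(x_{l+1}-x_l)_{l<n}.$$

*Campoy* ($n\ge3$, $\beta=\mathbf 1$; relabel the operators to obtain the form (4)):
$$x_n=J_{\frac1{n-1}A_n}\Big(\tfrac1{n-1}\sum_{l<n}z_l\Big),\quad x_l=J_{A_l}(2x_n-z_l)\ \ (l<n),$$
$$T\mathbf z=\mathbf z+2\lambda(x_l-x_n)_{l<n}.$$

**Fact 3.2.** For each of the three algorithms, $T$ is $\lambda$-averaged and (S1) and (S2) hold. If $A_l=N_{U_l}$ for closed linear subspaces $U_l$, then $T$ is linear and $\mathbf z_k\to\mathbf z_\infty:=P_{\operatorname{Fix}T}\mathbf z_0$ strongly. Moreover, all shadows converge strongly to one point $x_\infty$, which equals $P_Zf$ if the iteration starts at $f$.

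*Proof.* See [10, 15, 17] and [5, Sections 3 and 4]. ∎

## 4 Two lines in the Euclidean plane

In this section we fix a frugal resolvent splitting and two different indices $i,j$. For closed linear subspaces $U,V$ of $X$, we set
$$A_i=N_U,\qquad A_j=N_V,\qquad A_l=N_X=0\quad(l\ne i,j),\tag{6}$$
and we start at some $f\in U$. Let
$$S:=(\operatorname{Id}-P_UP_V)|_U.$$
This operator is self-adjoint on $U$, and its kernel is $U\cap V$.

**Lemma 4.1.** There are polynomials $p_k$, independent of $X,U,V,f$, such that $x_{k,i}=p_k(S)f$. For $0<\theta\le1$, we have $p_k(\theta^2)\to0$.

*Proof.* By induction, every vector in (4) is a fixed linear combination of words in $P_U$ and $P_V$ applied to $f=P_Uf$. For $x_{k,i}$, the last operator applied is $P_U$. Each word then reduces to a power of $P_UP_V$, which equals $\operatorname{Id}-S$ on $U$.

Now take
$$X=\mathbb R^2,\qquad f=(1,0),\qquad U=\mathbb Rf,\qquad V=\mathbb R\big(\sqrt{1-\theta^2},\theta\big).\tag{7}$$
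Then $S=\theta^2\operatorname{Id}$ and $U\cap V=\{0\}$, so (S1) gives $p_k(\theta^2)\to0$. ∎

For the Douglas–Rachford algorithm, $p_k(\sin^2\vartheta)=\cos^k(\vartheta)\cos(k\vartheta)$; see [3, Section 5]. We show next that every frugal resolvent splitting behaves in the same way for small angles. The proof treats the algorithm as a linear system with feedback, a viewpoint familiar from [14].

**Lemma 4.2.** There are constants $c,C,\theta_0>0$ and $\varrho>1$ such that, for $0<\theta\le\theta_0$ and all $k$, we have $|p_k(\theta^2)|\le C$ and
$$k\theta^2\le1\quad\Rightarrow\quad\big|p_k(\theta^2)-\cos(ck\theta)\big|\le C\big(\theta+k\theta^2+\varrho^{-k}\big).\tag{8}$$

*Proof. Step 1: a convolution formula.* Set $W:=(\operatorname{Id}-L)^{-1}$ and $F:=T_z+T_xWB$. From (4) and (5),
$$\mathbf x_k=\Phi_k\mathbf z_0-\sum_{m=0}^kH_{k-m}\mathbf a_m,\tag{9}$$
where $\Phi_k:=WBF^k$, $H_0:=W\Gamma$, and $H_k:=\Phi_{k-1}T_xW\Gamma$ for $k\ge1$.

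Apply (S1) with all operators zero. It shows that $(F^k)$ converges, necessarily geometrically, and that $\Phi_k\to\mathbf 1\nu^\top$ for some $\nu\in\mathbb R^d$. Hence $H_k\to\mathbf 1\kappa^\top$ geometrically, where $\kappa^\top:=\nu^\top T_xW\Gamma$. Condition (S2) says that $\nu^\top\beta=1$. Therefore
$$\varphi(w):=\sum_k\Phi_k\beta\,w^k=\frac{\mathbf 1}{1-w}+\varphi^\circ(w),\qquad H(w):=\sum_kH_kw^k=\frac{\mathbf 1\kappa^\top}{1-w}+H^\circ(w),$$
where $\varphi^\circ$ and $H^\circ$ are rational and have no poles in the closed unit disc. Double subscripts will denote entries of $H(w)$ and $H^\circ(w)$.

*Step 2: two test problems in $\mathbb R$.* First take $A_ix=x-1$, all other operators zero, and $\mathbf z_0=0$. By (S1), $\mathbf x_k\to\mathbf 1$ and $a_{k,i}\to0$. If $\kappa_i$ were $0$, the $i$th columns of the $H_k$ would be summable, and (9) would give $\mathbf x_k\to0$. So $\kappa_i\ne0$. In particular $\nu\ne0$, so (S2) can always be arranged.

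Next take the constant operators $A_i\equiv1$ and $A_j\equiv-1$, all others zero, and $\mathbf z_0=0$. By (S1), the right side of (9) converges to a multiple of $\mathbf 1$. Hence $\kappa_i=\kappa_j$ and
$$H^\circ_{ii}(1)-H^\circ_{ij}(1)=H^\circ_{ji}(1)-H^\circ_{jj}(1).$$
It follows that
$$\Delta:=H_{ii}H_{jj}-H_{ij}H_{ji}=\kappa_i\frac{H^\circ_{ii}+H^\circ_{jj}-H^\circ_{ij}-H^\circ_{ji}}{1-w}+H^\circ_{ii}H^\circ_{jj}-H^\circ_{ij}H^\circ_{ji}$$
has no pole at $1$. It is not identically zero, because $\Delta(0)=\gamma_i\gamma_j$. Both $H_{ij}$ and $H_{ji}$ have a simple pole at $1$. Thus
$$D:=\frac{\Delta}{H_{ij}H_{ji}}$$
has a zero of some finite order $q\ge2$ at $1$.

*Step 3: the generating function.* Consider (7). The unit normals of the two lines are $u=(0,1)$ and $v=(-\theta,\sqrt{1-\theta^2})$. Write $\sum_ka_{k,i}w^k=\alpha_i(w)u$ and $\sum_ka_{k,j}w^k=\alpha_j(w)v$. By (9), the conditions $x_{k,i}\perp u$ and $x_{k,j}\perp v$ become
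$$H_{ii}\alpha_i+\sqrt{1-\theta^2}\,H_{ij}\alpha_j=0,\qquad\sqrt{1-\theta^2}\,H_{ji}\alpha_i+H_{jj}\alpha_j=-\theta\varphi_j.$$
Hence $(\Delta+\theta^2H_{ij}H_{ji})\alpha_j=-\theta\varphi_jH_{ii}$. Set $\psi:=\varphi_jH_{ii}/H_{ji}$. Taking the inner product of the $i$th row of (9) with $f$, we obtain
$$\Pi_\theta(w):=\sum_kp_k(\theta^2)w^k=\varphi_i+\theta H_{ij}\alpha_j=(\varphi_i-\psi)+\frac{\psi D}{D+\theta^2}.\tag{10}$$
Here $(1-w)\psi(w)\to1$ as $w\to1$. So $\varphi_i-\psi$ and $\psi D$ are holomorphic near $1$.

*Step 4: the poles near $1$.* On a small disc $\mathbb B$ around $1$, write $D=\omega\chi^q$. Here $\omega$ is a nonzero real number, and $\chi(w)=(w-1)+O((w-1)^2)$ is holomorphic and injective. If $\mathbb B$ is small enough, then by (10) the poles of $\Pi_\theta$ in $\mathbb B$ are exactly the solutions of $D=-\theta^2$. For small $\theta$, these are the $q$ points with
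$$\chi(w)=\zeta\,(\theta^2/|\omega|)^{1/q},\qquad\zeta^q=-\operatorname{sign}\omega.$$
If $q\ge3$, or if $q=2$ and $\omega<0$, then some $\zeta$ has negative real part. For small $\theta$ this gives a pole in the open unit disc, which is impossible because $(p_k(\theta^2))_k$ is bounded. Hence $q=2$ and $\omega=c^{-2}$ for some $c>0$.

So there are two simple poles $w_\pm$ in $\mathbb B$, and
$$w_\pm=1\pm\mathrm ic\theta+O(\theta^2),\qquad|w_\pm|\ge1,\qquad\operatorname{Res}_{w_\pm}\Pi_\theta=\frac{\psi D}{D'}(w_\pm)=-\tfrac12+O(\theta).$$

*Step 5: the other poles.* Let $T(\theta)$ be the matrix of $\mathbf z_k\mapsto\mathbf z_{k+1}$ for (7). Then $\Pi_\theta(w)$ is obtained by applying a linear functional to $(\operatorname{Id}-wT(\theta))^{-1}\mathbf z_0$. Both the matrix and the functional are continuous in $\theta\in[0,1]$.

By (S1), the powers of $T(0)$ converge. So there is $\varrho>1$ such that $\operatorname{Id}-wT(0)$ is invertible whenever $|w|\le\varrho$ and $w\ne1$. Shrink $\mathbb B$ so that it lies in $\{|w|<\varrho\}$. By compactness, for small $\theta$ the functions $\Pi_\theta$ have no poles in $\{|w|\le\varrho\}\setminus\mathbb B$ and are uniformly bounded there. Integrating $\Pi_\theta(w)w^{-k-1}$ over $|w|=\varrho$ gives
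$$p_k(\theta^2)=\sum_\pm\big(\tfrac12+O(\theta)\big)w_\pm^{-k}+O(\varrho^{-k}).$$
Both claims follow, since $|w_\pm|\ge1$ and $w_\pm^{-k}=\exp\big(\mp\mathrm ick\theta+O(k\theta^2)\big)$. ∎

For Theorem 5.5 we also need a bound on the governing sequence.

**Lemma 4.3.** For each of the three algorithms there is $b>0$ with the following property. If $f=\sum_mf_m$, where the $f_m$ are pairwise orthogonal eigenvectors of $S$ with eigenvalues $\theta_m^2\in\,]0,1[$, then
$$\|\mathbf z_k\|^2\le\|\beta\|^2\sum_m\exp(-bk\theta_m^2)\|f_m\|^2.$$

*Proof.* The planes $\operatorname{span}\{f_m,P_Vf_m\}$ are pairwise orthogonal and invariant under $P_U$ and $P_V$. Each is a copy of (7) with $\theta=\theta_m$. It therefore suffices to prove $\|T\mathbf z\|^2\le(1-b\theta^2)\|\mathbf z\|^2$ in the setting (7).

Put $\eta:=\|\mathbf z-T\mathbf z\|$. The implied constants below depend only on $n$ and $\lambda$. The formulas for $T$ show that all differences $x_l-x_{l'}$ are $O(\eta)$. Moreover, $\sum_la_l$ equals $x_1-x_n$ for Ryu and Malitsky–Tam, and it equals $\sum_{l<n}(x_n-x_l)$ for Campoy. Since $a_l=0$ for $l\ne i,j$, we get $a_i+a_j=O(\eta)$.

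Now $x_i\in U$, $x_j\in V$, $a_i\in U^\perp$, and $a_j\in V^\perp$. Hence
$$\theta\|x_i\|\le\|x_i-x_j\|,\qquad\theta\max\{\|a_i\|,\|a_j\|\}\le\|a_i+a_j\|.$$
So $\mathbf x$ and $\mathbf a$ are $O(\eta/\theta)$. For the three algorithms $B$ is injective, and (5) yields $\theta\|\mathbf z\|=O(\eta)$. Fact 2.1 completes the proof. ∎

## 5 Main results

### 5.1 A finite example

We construct two conditional expectations on a finite probability space for which the oscillation in Lemma 4.2 produces a tall travelling pulse. The construction does not depend on the algorithm.

Let $N\ge4$ be an integer, let $0<\delta\le1$, and set $\tau:=\delta/N$. Identify $\mathbb Z_{4N}$ with $\{1,\dots,4N\}$ and put $\alpha_t:=\pi t/(2N)$. Means and convolutions on $\mathbb Z_{4N}$ refer to the uniform probability. The Fejér kernel
$$K(t):=\sum_{|r|<N}\rho_r\cos(r\alpha_t),\qquad\rho_r:=1-|r|/N,$$
is even, has mean $1$, and satisfies $0\le K\le\sum_r\rho_r=N$. Define
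$$Q:=\tfrac23K+\tfrac19K*K,\qquad v:=K+\sqrt N,\qquad h:=v+Q*v+Q*Q*v+\cdots.$$
The series converges because $Q\ge0$ has mean $7/9$. We have $h=v+Q*h\ge K$. Also,
$$h=\tfrac92\big(h_1+\sqrt N\big),\qquad\text{where }0\le h_1\le N\text{ and }\operatorname{mean}(h_1)=1.\tag{11}$$

On $E:=\mathbb Z_{4N}\times\{-1,1\}$, define the matrix (a Doob $h$-transform)
$$R\big((t,s),(t',s')\big):=\frac{h(t')}{4N\,h(t)}\left(Q(t-t')\,1_{\{s'=-s\}}+\frac{v(t)v(t')}{2\operatorname{mean}(vh)}\right).$$
Its entries are nonnegative, and its rows sum to $(Q*h+v)/h=1$. Let $\mu$ be the probability on $E$ with $\mu(t,s)$ proportional to $h(t)^2$. Then $\mu(e)R(e,e')$ is symmetric in $e,e'\in E$.

Equip $\Omega_{N,\delta}:=E\times E$ with the symmetric probability
$$\mathbb P(e,e'):=\mu(e)\big((1-2\tau^2)1_{\{e=e'\}}+2\tau^2R(e,e')\big).$$
Let $\mathcal F$ be the $\sigma$-algebra generated by $e$, and let $\mathcal G$ be the one generated by the unordered pair $\{e,e'\}$. Set $U:=L^2(\mathcal F)$ and $V:=L^2(\mathcal G)$.

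We identify $U$ with the functions of $e=(t,s)$. For $\xi\in U$, we have $(P_V\xi)(e,e')=\frac12(\xi(e)+\xi(e'))$. Consequently,
$$S=\tau^2(\operatorname{Id}-R).$$
For $|r|<N$, set $\xi_r(t,s):=s\cos(r\alpha_t)/h(t)$. The second summand of $R$ annihilates $\xi_r$, because $\xi_r$ is odd in $s$. The first gives $R\xi_r=-(\frac23\rho_r+\frac19\rho_r^2)\xi_r$. Thus
$$S\xi_r=\theta_r^2\xi_r,\qquad\theta_r:=\tau\Big(1+\frac{\rho_r}3\Big)=\tau\,\frac{4N-|r|}{3N}\in\big[\tau,\tfrac43\tau\big].\tag{12}$$
The kernel $Q$ was chosen to make the $\theta_r$ equally spaced. Our starting function is
$$f_{N,\delta}(t,s):=\frac{sK(t)}{h(t)}=\sum_{|r|<N}\rho_r\xi_r(t,s),\qquad|f_{N,\delta}|\le1.$$

**Lemma 5.1.** Fix a frugal resolvent splitting and indices $i\ne j$. Let $(u_k)$ be the $i$th shadow sequence for (6), started at $f_{N,\delta}$. Then $(u_k)$ tends to $0$ pointwise and has the same law as $(-u_k)$. Moreover, there is $\delta_1\in\,]0,1]$, independent of $N$, such that the following hold for $\delta\le\delta_1$:

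1. $\mathbb P\big(\max_{N\le k\le N^2/\delta^2}|u_k|\ge\sqrt N/36\big)\ge1/8$.
2. $\max_k\|u_k\|_p\ge(16N)^{-1/p}\sqrt N/36$ for $1\le p<\infty$.

*Proof.* By Lemma 4.1 and (12),
$$u_k(t,s)=\frac s{h(t)}\sum_{|r|<N}\rho_r\,p_k(\theta_r^2)\cos(r\alpha_t).\tag{13}$$
This gives the convergence to $0$ and the symmetry.

Let $c$ be as in Lemma 4.2. For $t\in\{1,\dots,4N\}$, set $k^*:=3\pi t/(2c\tau)$ and $k(t):=\lceil k^*\rceil$. By (12),
$$ck^*\theta_r=(4N-|r|)\alpha_t=2\pi t-|r|\alpha_t.$$
Hence $|\cos(ck(t)\theta_r)-\cos(r\alpha_t)|\le c\theta_r$. Furthermore,
$$\frac{3\pi N}{2c\delta}\le k(t)\le\frac{6\pi N^2}{c\delta}+1,\qquad\theta_r\le\delta,\qquad k(t)\theta_r^2\le2\Big(\frac{6\pi\delta}c+\delta^2\Big).$$
By (8), there is $\delta_1$ such that for $\delta\le\delta_1$ and all $N,t,r$,
$$N\le k(t)\le N^2/\delta^2\qquad\text{and}\qquad\big|p_{k(t)}(\theta_r^2)-\cos(r\alpha_t)\big|\le\tfrac14.$$
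Inserting this into (13) yields
$$h(t)\,|u_{k(t)}(t,s)|\ge\sum_r\rho_r\cos^2(r\alpha_t)-\frac N4=\frac{N+K(2t)}2-\frac N4\ge\frac N4.$$

By (11) and Markov's inequality, $h_1(t)>\sqrt N$ for at most $4\sqrt N\le2N$ values of $t$. For the remaining values, of which there are at least $2N$, we have $h(t)\le9\sqrt N$. For these $t$ we conclude that $|u_{k(t)}(t,s)|\ge\sqrt N/36$.

Finally, (11) gives $h^2\ge81N/4$ and $\operatorname{mean}(h^2)\le\frac{81}4(2N+2\sqrt N)\le81N$. So each value of $t$ has probability at least $1/(16N)$. Both estimates follow. ∎

### 5.2 Divergence almost everywhere

We now combine infinitely many of these examples.

**Theorem 5.2 (main result on divergence).** Let $(g_k)_{k\ge1}$ be positive numbers with $g_k=o(k^{1/4})$. Then there are a probability space $\Omega$, sub-$\sigma$-algebras $\mathcal F$ and $\mathcal G$, and a function $f$ with $|f|\le1$ such that the following holds.

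Take any frugal resolvent splitting and any indices $i\ne j$. Apply it to (6) with $X=L^2(\Omega)$, $U=L^2(\mathcal F)$, and $V=L^2(\mathcal G)$, starting at $f$. Then the shadow sequence $x_k:=x_{k,i}$ satisfies:

1. $x_k\to P_{U\cap V}f=0$ in $L^2$.
2. $\sup_k\|x_k\|_p=\infty$ for every $p>2$.
3. Almost everywhere,
$$\limsup_{k\to\infty}\frac{x_k}{g_k}=+\infty\qquad\text{and}\qquad\liminf_{k\to\infty}\frac{x_k}{g_k}=-\infty.$$

*Proof.* We may assume that $g_k\ge1$. For each $m\ge1$, choose an integer $N_m\ge4^{m^2}$ so large that
$$g_k\le4^{-m}\sqrt{N_m}\qquad\text{for all }k\le m^2N_m^2.\tag{14}$$
This is possible because $g_k=o(k^{1/4})$.

Let $\Omega$ be the product of the spaces $\Omega_{N_m,1/m}$, and let $\mathcal F$ and $\mathcal G$ be the products of the corresponding $\sigma$-algebras. Set
$$f:=\sum_{m\ge1}2^{-m}f_{N_m,1/m},$$
where the $m$th term depends only on the $m$th coordinate. None of these choices involves the algorithm.

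By independence, $P_U$ and $P_V$ act on functions of the $m$th coordinate as the conditional expectations of the $m$th factor. They are contractions on $L^\infty$, so $p_k(S)$ is bounded in the supremum norm. Therefore
$$x_k=\sum_m2^{-m}u_k^{(m)},\qquad\sup_m\|u_k^{(m)}\|_\infty<\infty\ \text{ for each }k,$$
where $u^{(m)}$ is the sequence of Lemma 5.1 on the $m$th factor. The estimates of that lemma apply for all $m\ge1/\delta_1$.

(1): The function $f$ is a sum of eigenvectors of $S$ with positive eigenvalues, so it is orthogonal to $\ker S=U\cap V$. Each $u_k^{(m)}$ tends to $0$ in $L^2$. For all large $m$, the numbers in (12) are at most $\theta_0$, and Lemma 4.2 gives $\sup_k\|u_k^{(m)}\|\le C$. Dominated convergence for the series yields $\|x_k\|\to0$.

(2): The summands are independent and have mean zero. Conditioning on the $m$th coordinate gives $\|x_k\|_p\ge2^{-m}\|u_k^{(m)}\|_p$. Now use Lemma 5.1(2) and the fact that $2^{-m}N_m^{1/2-1/p}\to\infty$.

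(3): Set $Y_k^{(m)}:=2^{-m}u_k^{(m)}/g_k$. By Lemma 5.1(1) and (14), for all large $m$,
$$\mathbb P\big(|Y^{(m)}_k|\ge2^m/36\text{ for some }k\ge m\big)\ge\tfrac18.$$
So Lemma 2.3 applies with every positive integer $\varepsilon$. ∎

On the same data, the POCS iterates stay in $[-1,1]$ and converge to $0$ a.e. by [9].

### 5.3 The exponent 1/4 is exact

The matching upper bound holds for all closed subspaces, whether or not their projectors are conditional expectations.

**Theorem 5.3 (main result on pointwise growth).** Let $\Omega$ be a measure space, and let $U_1,\dots,U_n$ be closed linear subspaces of $X=L^2(\Omega)$. Run one of the three algorithms with $A_l=N_{U_l}$, $0<\lambda<1$, and any $\mathbf z_0$. Then, for every $l$,
$$x_{k,l}-x_\infty=o(k^{1/4})\quad\text{a.e.}\qquad\text{and}\qquad\Big\|\sup_{k\ge1}\frac{|x_{k,l}-x_\infty|}{k^{1/4}}\Big\|\le C\|\mathbf z_0-\mathbf z_\infty\|,$$
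where $C$ depends only on $n$ and $\lambda$.

*Proof.* The map $M\colon\mathbf z\mapsto x_l$ is linear, with norm bounded in terms of $n$. By Fact 3.2, $x_{k,l}-x_\infty=MT^k(\mathbf z_0-\mathbf z_\infty)$. Apply Lemma 2.2 with $z=\mathbf z_0-\mathbf z_\infty$. For $4^m\le k<4^{m+1}$,
$$|x_{k,l}-x_\infty|^2/\sqrt k\le2^{-m}G_m^2.$$
By (1), the integral of $\sum_m2^{-m}G_m^2$ is at most $C\|z\|^2$. This gives the maximal inequality. It also shows that the series is finite a.e., so its terms tend to $0$ a.e. ∎

**Remark 5.4.** For the three algorithms, Fact 2.1 gives $\sum_k\|\mathbf z_{k+1}-\mathbf z_k\|^2<\infty$. Hence the residuals $\mathbf z_{k+1}-\mathbf z_k$ and all differences $x_{k,l}-x_{k,l'}$ tend to $0$ a.e. So in Theorem 5.2 all $n$ shadows are unbounded at almost every point, although the residual at that point tends to zero. If neither $i$ nor $j$ is the index evaluated first, then the first shadow is a fixed linear combination of the components of $\mathbf z_k$. In that case the governing sequence is also unbounded a.e.

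### 5.4 Rates in norm that force convergence almost everywhere

For a general sequence in $L^2$, a norm error $O(e_k)$ implies a.e. convergence when $\sum e_k^2<\infty$. For the three algorithms a weaker condition suffices, and we can identify it exactly.

**Theorem 5.5 (main result on rates).** Fix one of the three algorithms and $0<\lambda<1$.

1. In the setting of Theorem 5.3, if $\sum_{k\ge1}\|\mathbf z_k-\mathbf z_\infty\|^2/\sqrt k<\infty$, then every shadow sequence converges to $x_\infty$ a.e.
2. Let $e_k>0$ satisfy $e_k\downarrow0$, $\inf_ke_{4k}/e_k>0$, and $\sum_ke_k^2/\sqrt k=\infty$. Then there is an instance (6), with two conditional expectations on a probability space and a bounded starting function, for which $\|\mathbf z_k-\mathbf z_\infty\|=O(e_k)$ and every shadow sequence diverges a.e.

*Proof.* For a nonincreasing nonnegative sequence $(e_k)$, the series $\sum e_k^2/\sqrt k$ converges if and only if $\sum2^me_{4^m}^2$ does.

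(1): The sequence $\|\mathbf z_k-\mathbf z_\infty\|$ is nonincreasing. With $G_m$ as in the proof of Theorem 5.3, the second inequality of Lemma 2.2 gives $\sum_m\|G_m\|^2<\infty$. Hence $G_m\to0$ a.e.

(2): For $m\ge2$, set
$$\sigma_m:=e_{4^m}^2,\qquad q_m:=\min\{1,\,2^m(\sigma_m-\sigma_{m+1})\}.$$
Since $\sigma_m\downarrow0$, exchanging the order of summation gives
$$\infty=\sum_m2^m\sigma_m\le2\sum_m2^m(\sigma_m-\sigma_{m+1}).$$
Hence $\sum_mq_m=\infty$.

Fix $i\ne j$, and let $\delta:=\delta_1$ be as in Lemma 5.1. Enlarge $\Omega_{2^m,\delta}$ by an independent variable $\chi_m\in\{0,1\}$ with $\mathbb P(\chi_m=1)=q_m$, and adjoin $\chi_m$ to both $\sigma$-algebras. Multiplication by $\chi_m$ then commutes with both conditional expectations. Form the product over $m\ge2$ as in Theorem 5.2, and start at the bounded function
$$f:=\sum_{m\ge2}2^{-m/2}\chi_mf_{2^m,\delta}.$$

The nonzero functions among the $\chi_m\xi_r$, where $0\le r<2^m$, are eigenvectors of $S$ with eigenvalues in $[\delta^24^{-m},1[$. They are pairwise orthogonal. Indeed, within one factor their eigenvalues differ, and across factors they are independent with mean zero. The $m$th term of $f$ has squared norm at most $2^{-m}q_m\le\sigma_m-\sigma_{m+1}$. Lemma 4.3 therefore gives
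$$\|\mathbf z_k\|^2\le\|\beta\|^2\sum_{m\ge2}(\sigma_m-\sigma_{m+1})\exp(-b\delta^2k4^{-m}).$$
By assumption, there is $\Lambda\ge1$ with $\sigma_m\le\Lambda\sigma_{m+1}$ for all $m$. Let $4^J\le k<4^{J+1}$ with $J\ge2$. The terms with $m>J$ sum to at most $\sigma_{J+1}$. The remaining terms sum to at most
$$\sigma_{J+1}\sum_{m'\ge0}\Lambda^{m'+1}\exp(-b\delta^24^{m'}),$$
and this series converges. Since $\sigma_{J+1}\le e_k^2$, we obtain $\mathbf z_\infty=0$ and $\|\mathbf z_k\|=O(e_k)$.

Finally, $x_{k,i}=\sum_mY_k^{(m)}$ with $Y_k^{(m)}:=2^{-m/2}\chi_mu_k^{(m)}$. By Lemma 5.1(1),
$$\mathbb P\big(|Y_k^{(m)}|\ge1/36\text{ for some }k\ge m\big)\ge q_m/8.$$
Lemma 2.3 shows that $\limsup x_{k,i}\ge1/36$ and $\liminf x_{k,i}\le-1/36$ a.e. By Remark 5.4, the same holds for the other shadows. ∎

**Example 5.6.** A norm error $O\big(k^{-1/4}(\log k)^{-a}\big)$ of the governing sequence guarantees a.e. convergence of the shadows if $a>1/2$. It does not if $a=1/2$.

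## 6 Conclusion

The strong convergence proved in [5] cannot be improved to almost everywhere convergence, or to convergence in $L^p$ for any $p>2$, even for conditional expectations and bounded data. No other frugal resolvent splitting avoids this. The reason is visible in Step 2 of Lemma 4.2: an algorithm that can balance two opposite constant operators must oscillate on nearly parallel subspaces. POCS does not solve general sum problems and escapes this argument. Within the class of Definition 3.1, the algorithms of Ryu, Malitsky–Tam, and Campoy attain the least possible worst-case pointwise growth, $o(k^{1/4})$.

We leave two questions open. First, does Theorem 5.2 extend to all stationary splittings that evaluate each resolvent several times per iteration? Second, for three or more conditional expectations, do the Cesàro means of the shadows of the three algorithms converge almost everywhere?
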